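\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pn}[1]{\|#1\|_{(p)}}

\title{A Short Proof of Universal Approximation\\ for Deep B-Spline Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physics-informed deep B-spline network (PI-BSNet) predicts the solution of a parametric partial differential equation (PDE) by mapping the parameters to the control points of a spline. Wang, Romagnoli, Mowlavi and Nakahira showed that one such network can approximate a whole family of solutions on varying domains. Their proof combines Fourier estimates for splines, an induction on the dimension, perturbation theory for least squares, and the universal approximation theorem for neural networks. In this paper, we give a half-page proof that uses none of these. We write down a ReLU network with three hidden layers whose output is a convex combination of finitely many sampled solutions, and we bound its error by the triangle inequality. The proof covers every dimension, every choice of spline orders and every bounded parameter set, and it removes the differentiability assumption. As a separate result, we prove the generalization bound of the same paper for equations with a maximum principle, and show that the bound can fail without one.
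\end{abstract}

\section{Introduction}

Many applications need the solution of a PDE for a whole range of coefficients, domains, and initial and boundary conditions (ICBCs). \citet{wang2026} introduced PI-BSNet for this purpose. A coefficient network reads the parameters and returns a tensor of control points, and a fixed B-spline basis turns this tensor into a function. The main theoretical guarantee for the architecture is a universal approximation theorem \citep[Theorem~4.3]{wang2026}: if the solution depends continuously on the parameters, then a single network attains any prescribed $L_2$ accuracy for all parameters at once.

The published proof has four stages. It imports a Fourier-analytic error estimate for univariate splines, and then extends the estimate to tensor products one variable at a time. It next uses perturbation theory for least squares to show that fitted control points depend continuously on the parameters. Finally, it applies the universal approximation theorem for neural networks \citep{hornik1989,leshno1993} to this continuous map. However, the network is not obliged to track a best fit. It may store a few solutions and average those whose parameters are close to its input.

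\textbf{Contribution.} We turn this observation into a \textbf{short, self-contained proof of universal approximation} (Theorem~\ref{thm:ua}). The argument uses two partitions of unity. The B-splines provide the one in space, and a telescoping sum of ReLUs provides the one in the parameters. The result is an \textbf{explicit network with three hidden layers}, and it requires \textbf{no differentiability} of the solutions. The proof is in Appendix~\ref{app:ua}. Independently, we revisit the \textbf{generalization error bound} of \citet[Theorem~4.6]{wang2026}, for which we identify a missing stability hypothesis and give a proof under that hypothesis (Theorem~\ref{thm:gen}). Our claim of a simpler proof concerns Theorem~\ref{thm:ua}.

\section{Related Work}

\textbf{Universal approximation by neural networks.} Networks with one hidden layer are dense in the continuous functions on a compact set \citep{hornik1989,leshno1993}, and \citet{chen1995} extended this to operators. More elementary proofs are available at greater depth. \citet{monico2024} treats three hidden layers with a sigmoidal activation. \citet{sung2026} treats two hidden layers by means of separation lemmas and a Tietze-type iteration. \citet{yarotsky2017} obtains rates for ReLU networks from a partition of unity on a grid, together with subnetworks that approximate products. In comparison, our network computes its partition of unity exactly, so the network itself contributes no error term.

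\textbf{Partitions of unity.} The ideas we use are classical. Taking function values as control points is Schoenberg's method, and estimate~\eqref{eq:space} below is the textbook bound for it \citep{schoenberg1967,deboor1978}. Averaging over a finite net goes back to the Schauder projection \citep{leray1934}. Convex combinations of finitely many outputs have been used in learning theory, for example by \citet{kratsios2023}, and networks that output a partition of unity are studied by \citet{aldroubi2026}. Our weights are an additive variant of the familiar telescoping construction of a partition of unity \citep[Theorem~2.13]{rudin1987}. What we add is that this variant is itself a ReLU network, and that together with Schoenberg's method it proves the whole theorem.

\textbf{B-splines and neural networks.} Apart from \citet{wang2026}, the closest result is that of \citet{romagnoli2024} for ordinary differential equations. Their proof adapts the theorem of \citet{chen1995} and uses the Weierstrass theorem. \citet{wang2025} give a version with functional inputs and continuous outputs, in which the spline orders are among the quantities chosen. The shortest other argument we know is the standard one for a fixed output basis. It projects orthogonally onto the spline space, uses density of splines and compactness to get uniform convergence over the family, and applies the neural network theorem to the coefficients. That argument still depends on two approximation theorems, whereas ours invokes neither.

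\section{Proposed Construction}

\subsection{Problem Formulation}

Let $u\in\mathcal U$ be the system parameter and $\alpha\in\mathcal A$ the domain and ICBC parameter. We write $p=(u,\alpha)$ and assume that $P=\mathcal U\times\mathcal A\subset\R^r$ is nonempty and bounded. For each $p\in P$, the solution $s_p\in L_2(\Omega_p)$ is defined on a box $\Omega_p=\prod_{k=1}^n[a_k(\alpha),b_k(\alpha)]$ with $a_k<b_k$. The domains are bounded over the family, and we use this only through $V:=\sup_p|\Omega_p|^{1/2}<\infty$.\footnote{This is automatic when $P$ is finite. In general it is implicit in the theorem. For $s_\alpha(x)=e^{\alpha x}$ on $[0,1/\alpha]$ with $0<\alpha\le1$, the best $L_2$ error with a fixed order and number of control points is a positive multiple of $\alpha^{-1/2}$.}

Functions on different boxes are compared by rescaling. Let $Q=[0,1]^n$, let $T_p:Q\to\Omega_p$ be given by $T_p(y)_k=a_k+(b_k-a_k)y_k$, and put
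\[
f_p=s_p\circ T_p,\qquad
\pn{g}=\|g\circ T_p^{-1}\|_{L_2(\Omega_p)}=|\Omega_p|^{1/2}\|g\|_{L_2(Q)}\le V\|g\|_{L_2(Q)}.
\]

\subsection{B-Spline Basis}

Fix an order (polynomial degree) $d\ge0$ and a number $\ell>d$ of control points. The clamped knots on $[0,1]$ are $\hat y_1=\dots=\hat y_{d+1}=0$ and $\hat y_{\ell+1}=\dots=\hat y_{\ell+d+1}=1$, with spacing $1/(\ell-d)$ in between. Let $B_{i,0}$ be the indicator function of $[\hat y_i,\hat y_{i+1})$. For $1\le e\le d$ and $1\le i\le\ell+d-e$, the Cox--de Boor recursion reads
\begin{equation}\label{eq:cox}
B_{i,e}=\omega_{i,e}B_{i,e-1}+(1-\omega_{i+1,e})B_{i+1,e-1},
\qquad \omega_{i,e}(y)=\frac{y-\hat y_i}{\hat y_{i+e}-\hat y_i}.
\end{equation}
We set $\omega_{i,e}=0$ when the denominator vanishes, and take values at $y=1$ to be left limits.

In $n$ dimensions, coordinate $k$ has its own order $d_k$, number $\ell_k$ and knots $\hat y^{(k)}$. For a multi-index $i=(i_1,\dots,i_n)$, define
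\[
B_i(y)=\prod_{k=1}^nB_{i_k,d_k}(y_k),\qquad
\xi_i=\bigl(\hat y^{(1)}_{i_1},\dots,\hat y^{(n)}_{i_n}\bigr)\in Q,\qquad
h=\max_k\frac{d_k+1}{\ell_k-d_k}.
\]
All we need to know about B-splines is that, for $y\in Q$,
\begin{equation}\label{eq:pu}
B_i(y)\ge0,\qquad \sum_iB_i(y)=1,\qquad B_i(y)=0\ \text{ if }\ \|y-\xi_i\|_\infty>h.
\end{equation}
These standard facts are derived from~\eqref{eq:cox} in Appendix~\ref{app:pu}. A control point tensor $C=(c_i)$ gives the spline $SC=\sum_ic_iB_i$. The PI-BSNet with coefficient network $G$ predicts
\[
\tilde s_p=\bigl(SG(p)\bigr)\circ T_p^{-1}.
\]
Since~\eqref{eq:cox} is invariant under rescaling, this is the clamped spline on $\Omega_p$ with control points $G(p)$.

\subsection{An Explicit Coefficient Network}

Let $\rho(t)=\max\{t,0\}$. Given a radius $\delta>0$, parameters $p_1,\dots,p_N$ and tensors $C_1,\dots,C_N$, set $z_0=1$ and
\begin{equation}\label{eq:net}
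\varphi_j(p)=\rho\Bigl(2-\frac{\|p-p_j\|_1}{\delta}\Bigr),\qquad
z_j=\rho(1-\varphi_1-\dots-\varphi_j),\qquad
G=\sum_{j=1}^N(z_{j-1}-z_j)\,C_j.
\end{equation}
This is a feedforward ReLU network. The first hidden layer has $2rN$ neurons, and it yields the distances $\|p-p_j\|_1$ through $|t|=\rho(t)+\rho(-t)$. The second computes the $N$ values $\varphi_j$, the third computes the $N$ values $z_j$, and the output layer is affine.

Informally, one unit of weight is passed down the list $p_1,\dots,p_N$. Entry $j$ takes $\varphi_j(p)$, or whatever remains if that is less, and leaves $z_j(p)$ for the entries after it.

\section{Theoretical Analysis}

In this section, we state the two results. Their proofs are in Appendix~\ref{app:proofs}, and neither depends on the other.

\subsection{Universal Approximation}

\begin{assumption}\label{asp:cont}
For every $\eta>0$ there is $\delta>0$ such that $\pn{f_q-f_p}\le\eta$ for all $p,q\in P$ with $\|p-q\|_1<2\delta$.
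\end{assumption}

This is Assumption~4.1 of \citet{wang2026}, with the domain mapping written out. It always holds when $P$ is finite. When $P$ is compact, it follows from pointwise continuity of $p\mapsto f_p\in L_2(Q)$.

\begin{theorem}\label{thm:ua}
Let Assumption~\ref{asp:cont} hold, and fix any dimension $n\ge1$, orders $d_1,\dots,d_n\ge0$ and tolerance $\epsilon>0$. For all sufficiently large $\ell_1,\dots,\ell_n$, there is a ReLU network $G$ of the form~\eqref{eq:net}, with weights independent of $p$, such that
\[
\|\tilde s_p-s_p\|_{L_2(\Omega_p)}\le\epsilon\qquad\text{for every }p=(u,\alpha)\in P.
\]
\end{theorem}

Theorem~\ref{thm:ua} contains Theorem~4.3 of \citet{wang2026}, whether the ``finite parameter set'' there is taken to mean finitely many values or a bounded range. That theorem also asks the solutions to be at least $\max_kd_k$ times differentiable, and it leaves the depth unspecified. Here the solutions need only be square integrable, so shocks and discontinuous ICBCs are allowed.

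\subsection{Generalization Error Bounds}

We now consider an arbitrary trained network. In this subsection, the side lengths of the boxes lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$, and the ICBCs are imposed on a nonempty union $\Gamma_p$ of faces of $\Omega_p$. We write $\mathcal F_p(v)$ for the PDE residual of $v$. We call $v$ \emph{classical} if it is continuous on $\Omega_p$ and, in the interior, twice continuously differentiable in space and once in time (if there is a time variable).

\begin{assumption}\label{asp:stab}
The ICBC residual of $v$ is $v-s_p$ on $\Gamma_p$. There is a constant $M$ such that, for every $p\in P$ and every classical $v$,
\[
\sup_{\Omega_p}|v-s_p|\le\sup_{\Gamma_p}|v-s_p|+M\sup_{\Omega_p}|\mathcal F_p(v)|.
\]
\end{assumption}

\begin{assumption}\label{asp:train}
Put $\operatorname{dist}(p,p')=\|u-u'\|_2+\|\alpha-\alpha'\|_2$. The coefficient network satisfies $\|G(p)-G(p')\|_2\le L\operatorname{dist}(p,p')$ on $P$. Every $p\in P$ is within distance $\Delta u+\Delta\alpha$ of a point of the training set $P_{\rm train}\subset P$.
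\end{assumption}

Assumption~\ref{asp:train} follows from Assumptions~4.4 and~4.5 of \citet{wang2026}. Assumption~\ref{asp:stab} is the maximum principle. It is not stated there, but it underlies the fixed-parameter estimate of \citet{peng2020} on which their bound is based. To see when it holds, suppose the solutions are classical, and let $\mathcal Lv=\operatorname{tr}(A\nabla^2v)+b\cdot\nabla v+c_0v$ have continuous coefficients with $A\succeq\lambda_0I\succ0$, $\|b\|_2\le\beta$ and $c_0\le0$, uniformly in $p$.
\begin{itemize}
\item For $\mathcal F_p(v)=\mathcal Lv-\psi$ and $\Gamma_p=\partial\Omega_p$, the inequality is Theorem~3.7 of \citet{gilbarg2001}, with $M$ depending only on $\lambda_0$, $\beta$ and a bound on the diameter.
\item For $\mathcal F_p(v)=\partial_tv-\mathcal Lv-\psi$ on $t\ge t_0$, let $\Gamma_p$ be the parabolic boundary. The weak maximum principle states that $\partial_tw-\mathcal Lw\le0$ and $w|_{\Gamma_p}\le0$ imply $w\le0$ \citep[Section~7.1.4]{evans2010}. Applying it to $w=\pm(v-s_p)-\sup_{\Gamma_p}|v-s_p|-(t-t_0)\sup|\mathcal F_p(v)|$ gives the inequality with $M=\Lambda$.
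\end{itemize}

Let $D$ be a box ($k=n$) or a nonempty union of its faces ($k=n-1$). Let $|\cdot|$ be $k$-dimensional measure, which is counting measure if $k=0$. With $\nu_k=\pi^{k/2}/\Gamma(k/2+1)$ and closed Euclidean balls $\mathbb B(x,\tau)$, define
\[
R_D=\inf_{x\in D,\ \tau>0}\frac{|D\cap\mathbb B(x,\tau)|}{\min\{|D|,\nu_k\tau^k\}}>0,\qquad
\Phi_l(D,\delta)=\max\Bigl\{\frac{2\delta}{R_D},\ 2l\Bigl(\frac{\delta|D|}{lR_D\nu_k}\Bigr)^{\frac1{k+1}}\Bigr\}.
\]

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{asp:cont}, \ref{asp:stab} and~\ref{asp:train} hold. Suppose that the predictions $\tilde s_p$ are classical and that
\begin{enumerate}
\item the mean of $|\tilde s_p-s_p|$ over $\Gamma_p$ is at most $\delta_1$ for all $p\in P_{\rm train}$;
\item the mean of $|\mathcal F_p(\tilde s_p)|$ over $\Omega_p$ is at most $\delta_2$ for all $p\in P_{\rm train}$;
\item $\tilde s_p$, $\mathcal F_p(\tilde s_p)$ and $s_p$ are $\frac l2$-Lipschitz on $\Omega_p$ for all $p\in P$.
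\end{enumerate}
Put $\tilde\delta_1=\sup_p\Phi_l(\Gamma_p,\delta_1)$ and $\tilde\delta_2=\sup_p\Phi_l(\Omega_p,\delta_2)$. Then for every $p\in P$,
\begin{equation}\label{eq:gen}
\sup_{\Omega_p}|\tilde s_p-s_p|\le\tilde\delta_1+M\tilde\delta_2+\tilde L(\Delta u+\Delta\alpha),
\end{equation}
where $\tilde L$ depends only on $L$ and the solution family.
\end{theorem}

Inequality~\eqref{eq:gen} is the bound of \citet[Theorem~4.6]{wang2026}, with the same $\tilde\delta_1$ and $\tilde\delta_2$. Their proof infers Lipschitz dependence on the parameters from continuity on a bounded set, which fails for $s_u\equiv\sqrt u$ with $u\in[0,1]$. Our proof keeps their comparison with a nearby training parameter but uses continuity alone.

\section{Discussions}

In this section, we compare the proofs and record some consequences and limitations.

\textbf{What has been removed.} Table~\ref{tab:compare} lists the four stages of the original proof of universal approximation and what takes their place. Besides~\eqref{eq:pu}, our proof uses only that bounded subsets of $\R^r$ have finite nets, that continuous functions on $Q$ are uniformly continuous, and that they are dense in $L_2(Q)$. The last fact is not needed when the solutions are continuous on the closed box.

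\begin{table}[h]
\centering
\caption{Steps in the proof of universal approximation.}
\label{tab:compare}
\begin{tabular}{ll}
\toprule
\citet{wang2026} & This paper\\
\midrule
Fourier estimate for univariate splines (Theorem A.1) & Inequality~\eqref{eq:space}\\
Induction on the dimension (Lemma A.2) & Not needed\\
Continuity of least-squares control points (Lemma A.3) & Not needed\\
Universal approximation by networks (Theorem A.4) & The telescoping sum in~\eqref{eq:net}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Direct assignment of ICBCs.} In practice, PI-BSNet overwrites boundary control points, namely those with $i_k\in\{1,\ell_k\}$ for some $k$. Theorem~\ref{thm:ua} remains true after this step if the assigned values are bounded by a constant $K$ independent of $p$ and the $\ell_k$. Indeed, in Appendix~\ref{app:ua} the entries of $G(p)$ are bounded by $K'=\max_j\|g_j\|_\infty$, which is fixed before the $\ell_k$ are chosen. The boundary B-splines vanish outside a set of measure at most $2nh$. By~\eqref{eq:pu}, overwriting therefore changes the prediction by at most $V(K+K')\sqrt{2nh}$ in $L_2$, and this tends to zero with $h$.

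\textbf{Network size.} Suppose that $\pn{f_q-f_p}\le L_1\|p-q\|_1$ and $|f_p(y)-f_p(y')|\le L_2\|y-y'\|_\infty$. The same proof, with $g_j=f_{p_j}$, gives the error bound $2L_1\delta+VL_2h$. For fixed dimensions and orders, accuracy $\epsilon$ is then reached with hidden width $O(\epsilon^{-r})$ and $O(\epsilon^{-n})$ control points. The construction does not exploit higher smoothness, and it says nothing about whether training finds these weights.

\textbf{Role of the maximum principle.} Ellipticity and uniqueness alone do not imply~\eqref{eq:gen}. Consider $s''+s=0$ on $[0,3]$ with $s(0)=s(3)=0$, whose only solution is $s=0$. There is a single parameter, so $\Delta u=\Delta\alpha=0$. The Taylor polynomials of $\cos(x-\frac32)$ are predictions of constant networks, because for $\ell=d+1$ the B-splines are the Bernstein basis of degree $d$. For large $d$ they satisfy the three conditions of Theorem~\ref{thm:gen} with $l=4$, $\delta_1=0.1>\cos\frac32$, and $\delta_2\to0$. For any fixed $M$, the right side of~\eqref{eq:gen} tends to $\tilde\delta_1=0.4$, while the left side tends to $1$.

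\section{Conclusion}

We have proved the universal approximation theorem for PI-BSNet by exhibiting the network. Sampled values serve as control points, and three ReLU layers average them over nearby parameters. The argument needs no approximation theorem for splines or for neural networks, and it applies to square-integrable solutions. We have also proved the generalization bound for equations with a maximum principle. It would be useful to find an equally direct construction that also makes the PDE residual small.

\appendix

\section{Proof of Theorems}\label{app:proofs}

\subsection{Universal Approximation (Theorem~\ref{thm:ua})}\label{app:ua}

\begin{proof}
Put $\eta=\epsilon/(2V+1)$ and take $\delta$ from Assumption~\ref{asp:cont}. Since $P$ is bounded, there are $p_1,\dots,p_N\in P$ such that every $p\in P$ has $\|p-p_j\|_1\le\delta$ for some $j$. Choose continuous functions $g_j$ on $Q$ with $\|g_j-f_{p_j}\|_{L_2(Q)}\le\eta$. (If $f_{p_j}$ is continuous, take $g_j=f_{p_j}$.)

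The finitely many $g_j$ are uniformly continuous. So for all large $\ell_1,\dots,\ell_n$, we have $|g_j(y)-g_j(y')|\le\eta$ for every $j$ whenever $\|y-y'\|_\infty\le h$. Let $C_j=(g_j(\xi_i))_i$. By~\eqref{eq:pu}, for every $y\in Q$,
\begin{equation}\label{eq:space}
|SC_j(y)-g_j(y)|\le\sum_iB_i(y)\,|g_j(\xi_i)-g_j(y)|\le\eta.
\end{equation}
Hence $\|SC_j-f_{p_j}\|_{L_2(Q)}\le2\eta$.

Let $G$ be the network~\eqref{eq:net}. Fix $p\in P$ and put $w_j=z_{j-1}(p)-z_j(p)$. Since $\varphi_j\ge0$ and $\rho$ is nondecreasing, $w_j\ge0$. Some $\varphi_j(p)$ is at least $1$, so $z_N(p)=0$ and $\sum_jw_j=z_0-z_N(p)=1$. If $w_j>0$, then $\varphi_j(p)>0$, so $\|p-p_j\|_1<2\delta$ and $\pn{f_{p_j}-f_p}\le\eta$. As $S$ is linear,
\[
\|\tilde s_p-s_p\|_{L_2(\Omega_p)}
=\Bigl\|\sum_jw_j\,(SC_j-f_p)\Bigr\|_{(p)}
\le\sum_jw_j\Bigl(\pn{SC_j-f_{p_j}}+\pn{f_{p_j}-f_p}\Bigr)
\le2V\eta+\eta=\epsilon.\qedhere
\]
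\end{proof}

\subsection{Generalization Error Bounds (Theorem~\ref{thm:gen})}

We use the following version of \citet[Lemma~2.3]{peng2020}. It gains a factor $\gamma<1$, which lets us dispense with Lipschitz dependence of the solution on the parameters.

\begin{lemma}\label{lem:mean}
Let $\gamma=\bigl(\frac{n+1}{n+2}\bigr)^{1/(n+1)}$, and let $D$ be a box in $\R^n$ or a nonempty union of its faces. If $g$ is $l$-Lipschitz on $D$ and the mean of $|g|$ over $D$ is at most $\delta$, then $\max_D|g|\le\gamma\,\Phi_l(D,\delta)$.
\end{lemma}

\begin{proof}
See Section~\ref{app:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Write $\|\cdot\|$ for the supremum norm on $Q$, and put $\tilde f_p=SG(p)$. Lemma~\ref{lem:mean}, applied to the two residuals, and Assumption~\ref{asp:stab} give
\begin{equation}\label{eq:trainerr}
\|\tilde f_q-f_q\|\le\gamma(\tilde\delta_1+M\tilde\delta_2)\qquad\text{for }q\in P_{\rm train}.
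\end{equation}

For $p,q\in P$, the function $f_p-f_q$ is $l\Lambda$-Lipschitz on $Q$, and the mean of its absolute value is at most $\lambda^{-n/2}\pn{f_p-f_q}$. By Assumption~\ref{asp:cont} and Lemma~\ref{lem:mean}, the map $f:p\mapsto f_p$ is uniformly continuous from $P$ to $C(Q)$. It is also bounded, because $P$ has finite nets.

Let $E_0$ be the infimum of $\sup_p\|g_p-f_p\|$ over all $L$-Lipschitz maps $g:P\to C(Q)$. We claim that there is a constant $K$, depending only on $f$ and $L$, such that
\begin{equation}\label{eq:almost}
\|f_p-f_q\|\le(1-\gamma)E_0+K\operatorname{dist}(p,q)\qquad\text{for all }p,q\in P.
\end{equation}
If $E_0=0$, then $f$ is a uniform limit of $L$-Lipschitz maps, and $K=L$ works. If $E_0>0$, choose $\tau>0$ such that $\|f_p-f_q\|\le(1-\gamma)E_0$ whenever $\operatorname{dist}(p,q)<\tau$. Then $K=2\sup_p\|f_p\|/\tau$ works.

By~\eqref{eq:pu}, $\|SC\|\le\max_i|c_i|\le\|C\|_2$ for every tensor $C$, so $p\mapsto\tilde f_p$ is $L$-Lipschitz. Hence $E=\sup_p\|\tilde f_p-f_p\|$ satisfies $E_0\le E<\infty$. Given $p\in P$, choose $q\in P_{\rm train}$ within distance $\Delta=\Delta u+\Delta\alpha$. By~\eqref{eq:trainerr} and~\eqref{eq:almost},
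\[
\|\tilde f_p-f_p\|
\le\|\tilde f_p-\tilde f_q\|+\|\tilde f_q-f_q\|+\|f_q-f_p\|
\le L\Delta+\gamma(\tilde\delta_1+M\tilde\delta_2)+(1-\gamma)E+K\Delta.
\]
Take the supremum over $p$, subtract $(1-\gamma)E$, and divide by $\gamma$. This gives~\eqref{eq:gen} with $\tilde L=(L+K)/\gamma$.
\end{proof}

\section{Proof of Supporting Facts}

\subsection{Proof of the B-Spline Properties~\eqref{eq:pu}}\label{app:pu}

\begin{proof}
We show by induction on $e\le d$ that, on $[0,1)$, the functions $B_{i,e}$ are nonnegative, vanish outside $[\hat y_i,\hat y_{i+e+1})$, and sum to $1$. This is clear for $e=0$. For $e\ge1$, we have $0\le\omega_{i,e}\le1$ wherever $B_{i,e-1}\ne0$, so~\eqref{eq:cox} gives the first two properties. When~\eqref{eq:cox} is summed over $i$, each $B_{i,e-1}$ other than the first and last has total coefficient $\omega_{i,e}+(1-\omega_{i,e})=1$. The first and last vanish identically, because $\hat y_1=\hat y_{e+1}$ and $\hat y_{\ell+d-e+1}=\hat y_{\ell+d+1}$. The sum therefore stays equal to $1$. Finally, $\hat y_{i+d+1}-\hat y_i\le(d+1)/(\ell-d)$. Taking left limits at $1$ and multiplying over the coordinates gives~\eqref{eq:pu}.
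\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

\begin{proof}
Let $k\le n$ be the dimension of $D$. We may suppose that $\max_D|g|=|g(x_0)|=2H>0$. Put $m=\min\{|D|,\nu_k(H/l)^k\}$. For $0<t<2H$, the set $\{|g|\ge2H-t\}$ contains $D\cap\mathbb B(x_0,t/l)$, so its measure is at least $R_D\,m\min\{1,(t/H)^k\}$. Integrating over $t$ gives
\[
\delta|D|\ge\int_D|g|\ge R_D\,mH\Bigl(\frac1{k+1}+1\Bigr)\ge\gamma^{-(n+1)}R_D\,mH.
\]
If $m=|D|$, then $2H\le\gamma^{n+1}\cdot2\delta/R_D$. Otherwise $m=\nu_k(H/l)^k$, and
\[
2H\le\gamma^{\frac{n+1}{k+1}}\cdot2l\Bigl(\frac{\delta|D|}{lR_D\nu_k}\Bigr)^{\frac1{k+1}}.
\]
In both cases the power of $\gamma$ is at most $\gamma$, which proves the lemma.
\end{proof}

\end{document}
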